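# The Equivalent ReLU Network of a Deep Gated Network Is an Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gated ReLU (GReLU) network is trained with frozen random activation patterns. Layerwise least squares then converts it into a ReLU network that agrees with it on the training set. We ask what the converted network computes on other inputs, and show that at polynomial depth and width it retrieves one training example. For every separated dataset and every test input, with high probability, its hidden layers align geometrically fast with those of a single example, and it outputs a positive multiple of that example's label. For nearly orthogonal, nearly centered data, that example is the nearest neighbor. Training has asymptotically no influence on which example is retrieved. In a two-class model, the conversion alone lowers the test error from $1/2$ to the label-noise rate. The proof shows that regression on ReLU features is a winner-take-all map, whose ties are broken by a sign symmetry that gated networks have and ReLU networks lack.

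## 1 Introduction

The weights of a ReLU network both select the active neurons and determine their values. Separating these roles makes training easier to analyze [4, 10]. Noy, Xu, Aflalo, Zelnik-Manor and Jin [11] built a training method on this separation. Their GReLU network takes its activation patterns from a second, frozen random network. After training, each layer is refitted by least squares, which gives an ordinary ReLU network with the same hidden features on the training set.

This equivalence says nothing about test inputs, and the experiments of [11] show that the two networks differ there. At the moment of conversion the training loss is unchanged while the test loss drops. The authors interpret the drop as ridge regularization. We ask:

*Which function does the equivalent ReLU network compute away from the training set?*

We answer this for deep, wide networks. Each converted layer represents its input as a linear combination of the training examples. Refitting that combination after a ReLU favors its largest coefficient, and after enough layers only one coefficient survives.

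Our contributions are as follows.

- We prove that the converted network retrieves a single training example, for any separated data and any test input. In particular, it does not settle on mixtures of examples (Theorem 1).
- We identify that example as the nearest neighbor under an explicit margin condition, which typical high-dimensional random data satisfy (Theorem 2).
- We show that the law of the retrieved index is nearly independent of the labels, so label noise passes into the predictions (Theorem 3).
- We give a model in which the trained GReLU network guesses at random while its equivalent ReLU network is the nearest-neighbor classifier (Corollary 4).

Section 2 gives the setup, Section 3 the main theorem, and Section 4 the further results. Section 5 outlines the proof. Sections 6 and 7 discuss related work and open questions. Full proofs are in the appendix.

| Work | Model | Guarantee away from the stored inputs |
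|---|---|---|
| Noy et al. [11] | Converted GReLU network | None |
| Radhakrishnan et al. [14] | Trained autoencoder | Local attraction, proved for one example |
| Ramsauer et al. [17] | Softmax memory | Retrieval near well-separated patterns |
| Radhakrishnan et al. [15] | Infinite width and depth | Nearest-neighbor rule, for activations that exclude ReLU |
| **This work** | Converted GReLU network of polynomial size | Retrieval from any given input; nearest-neighbor rule for nearly orthogonal data |

*Table 1: Results on retrieval of training examples by neural networks.*

## 2 Preliminaries

**Notations.** We write $\sigma(t)=\max(t,0)$ and apply scalar functions entrywise. The Euclidean and operator norms are $\|\cdot\|$, the pseudo-inverse is $M^\dagger$, the coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The sorted entries of $v$ are $v_{(1)}\ge v_{(2)}\ge\cdots$, and $\operatorname{gap}(v)=v_{(1)}-v_{(2)}$. The slope of a chord is $\phi[a,b]=\int_0^1\phi'((1-t)a+tb)\,dt$. Positive constants $c,C$ depend only on $\delta_0$ in Assumption 1 and may change between occurrences.

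### 2.1 Problem Setup

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\mathbb R^{d_y}$. Initially $U\in\mathbb R^{m\times d}$ and $\Psi_k,W_k\in\mathbb R^{m\times m}$, $k\in[L]$, have independent $\mathcal N(0,2/m)$ entries, and $B\in\mathbb R^{d_y\times m}$ has independent $\mathcal N(0,1)$ entries. The variances of $U$ and $B$ differ from those in [11], which only rescales the network. The GReLU network is
$$z_0=h_0=\sigma(Ux),\quad z_k=\sigma(\Psi_kz_{k-1}),\quad D_k=\operatorname{diag}(\mathbb 1[z_k>0]),\quad h_k=D_kW_kh_{k-1},\quad f(x)=Bh_L .$$
Put $N=\lceil n\log m\rceil$. We train $W_1,\dots,W_L$ on $\frac12\sum_i\|f(x_i)-y_i\|^2$ for $N$ steps of gradient descent with step size $1/(mL)$.

Let $H_k\in\mathbb R^{m\times n}$ have the trained features $h_k(x_i)$ as its columns. The conversion of [11, Theorem 2] takes the minimum-norm solution of $\tilde W_k\sigma(H_{k-1})=H_k$:
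$$\tilde W_k=H_k\,\sigma(H_{k-1})^\dagger,\qquad \tilde h_0=Ux,\qquad \tilde h_k=\tilde W_k\sigma(\tilde h_{k-1}),\qquad \tilde f(x)=B\tilde h_L .$$
Substitution gives $\tilde h_k=H_k\alpha^k$, where
$$\alpha^1=H_0^\dagger\sigma(Ux),\qquad \alpha^{k+1}=T_k(\alpha^k),\qquad T_k(\alpha)=\sigma(H_k)^\dagger\sigma(H_k\alpha). \tag{1}$$
The maps $T_k$ are positively homogeneous, so we follow the direction $\rho^k=\alpha^k/\|\alpha^k\|$.

## 3 Main Theory

**Assumption 1 (separated inputs).** $|x_i^\top x_j|\le\delta_0$ for $i\ne j$, where $\delta_0<1$ is fixed.

**Assumption 2 (bounded labels).** $\|y_i\|\le1$ and $d_y\le n$.

All results use these assumptions and the size conditions
$$n\ge C_*,\qquad L\ge L_0^4,\qquad m\ge L^{C_*},\qquad\text{where } L_0=N^{C_*}. \tag{2}$$
Here $C_*$ is a sufficiently large integer depending only on $\delta_0$. Depth and width polynomial in $n$ satisfy (2). The *retrieved index* $i(x)$ is the first index at which $\alpha^{L_0}$ is maximal.

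**Theorem 1.** *Fix any unit vector $x$. With probability at least $1-3/m$, the networks $f$ and $\tilde f$ agree on the training inputs, fit every label to within $1/m$, and*
$$\|\rho^k-e_{i(x)}\|\le(3/4)^{k-L_0}\qquad\text{for all }L_0\le k\le L .$$
*In particular $\|\tilde f(x)/a-y_{i(x)}\|\le2/m$, where $a=\|\alpha^L\|>0$.*

The proof is in Appendix A. The test input need not be close to the training set.

**Remark 1.** By Markov's inequality, for any fixed test distribution, the conclusion holds on all but an $m^{-1/2}$ fraction of inputs with probability $1-3m^{-1/2}$. It cannot hold for all inputs at once, because $\alpha^L$ is continuous in $x$.

**Remark 2.** We have not optimized $C_*$. The theorem concerns large depth and does not cover the small depths tested in [11].

## 4 Properties

### 4.1 Nearest-Neighbor Equivalence

Let $t_i=x^\top x_i$, and define
$$\delta=\max_{i\ne j}|x_i^\top x_j|,\qquad \bar\delta=\max_i\Big|\frac1n\sum_{j\ne i}x_i^\top x_j\Big|,\qquad \omega=\max_i|t_i|,\qquad \mu=\operatorname{gap}(t).$$

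**Theorem 2.** *Suppose that*
$$\mu\ge C_*\bar\delta+L_0\,\delta(\delta+\omega)+m^{-1/C_*}. \tag{3}$$
*Then, with probability at least $1-3/m$, the conclusion of Theorem 1 holds and $x_{i(x)}$ is the training input nearest to $x$.*

For orthonormal inputs, (3) excludes only a thin strip around the Voronoi boundaries. The only first-order term in (3) is the average $\bar\delta$. The condition can therefore hold when $x$ is no closer to the training inputs than they are to each other.

### 4.2 Independence from Training

**Theorem 3.** *For any labels, the joint law of $(U,\Psi,W_1,\dots,W_{L_0})$ after training is within total variation distance $L^{-1/2}$ of its law at initialization. Hence so is the law of $i(x)$.*

Suppose labels in $\{\pm1\}$ are flipped independently with probability $p\le1/2$. Each noisy label then differs from the clean label of $x$ with probability at least $p$. By Theorems 1 and 3, $\operatorname{sign}\tilde f(x)$ is wrong with probability at least $p-2L^{-1/2}$. So under (2) the converted network never averages out label noise.

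### 4.3 Test Error Before and After the Conversion

Fix a unit vector $v$. Draw the training and test inputs independently as $\sqrt s\,y^*v+\sqrt{1-s}\,u$, where $y^*$ is a uniform sign and $u$ is uniform on the unit sphere of $v^\perp$. Each training label is $y^*$, flipped with probability $p$.

**Corollary 4.** *Let $n\to\infty$ under (2), with $L_0^3\le d\le L$ and $0\le s\le d^{-1/2}\log n$. Then $\operatorname{sign}\tilde f(x)$ is the label of the nearest neighbor with probability $1-o(1)$. If $s=d^{-1/2}\log n$, then*
$$\Pr(\operatorname{sign}f(x)\ne y^*)\to\tfrac12,\qquad \Pr(\operatorname{sign}\tilde f(x)\ne y^*)\to p .$$

The first limit holds because a deep GReLU network keeps its random initial output on new inputs. In this model, all of the generalization comes from the conversion. The proofs for this section are in Appendix B.

## 5 Main Theory Proof Sketch

For a random vector $\zeta\in\mathbb R^n$, set
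$$K=\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top,\qquad \kappa(\alpha)=\mathbb E\,\sigma(\zeta)\sigma(\alpha^\top\zeta).$$
Note that $Ke_j=\kappa(e_j)$. Let $\hat K_k,\hat\kappa_k$ be these quantities for the empirical law of the rows $\zeta^1,\dots,\zeta^m$ of $\sqrt{m/2}\,H_k$. Then $T_k=\hat K_k^\dagger\hat\kappa_k$.

As depth grows, the gates of different inputs come to agree while their features become uncorrelated. The rows approach the *limit law*, under which $\zeta$ is zero with probability $1/2$ and standard Gaussian otherwise. From now on $K,\kappa$ refer to this law, and $T=K^{-1}\kappa$.

Standard Gaussians $X,Y$ with correlation $t$ satisfy $\mathbb E\sigma(X)\sigma(Y)=J(t)/2$, where $J(t)=(\sqrt{1-t^2}+t\arccos(-t))/\pi$ [3]. Thus $4K=(1-\frac1\pi)I+\frac1\pi\mathbf 1\mathbf 1^\top$, and for unit $\rho$,
$$T\rho=\phi(\rho)+\nu\mathbf 1,\qquad \phi=\frac{\pi J-1}{\pi-1},\qquad \nu=\frac{1-\sum_i\phi(\rho_i)}{n+\pi-1}. \tag{4}$$
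The function $\phi$ is increasing, with
$$\phi(0)=0,\quad \phi(1)=1,\quad \lambda:=\phi'(0)=\frac{\pi}{2\pi-2}=0.733\ldots,\quad \phi''(t)=\frac1{(\pi-1)\sqrt{1-t^2}} .$$
Its convexity favors the largest coordinate.

Call a unit vector $\rho$ *admissible* if $\mathbf 1^\top\rho\ge0$. Call it *captured* if $\|\rho-e_i\|\le r_0$ for some $i$, where $r_0\le1/100$ is a small constant.

**Lemma 1.** *Let $\rho$ be a unit vector.*

*(a) $\frac12\le\mathbf 1^\top T\rho\le2$ and $\frac1{2\sqrt n}\le\|T\rho\|\le2$.*

*(b) If $\|\rho-e_i\|\le r_0$, then $\|T\rho-e_i\|\le0.74\|\rho-e_i\|$.*

*(c) If $\rho$ is admissible and not captured, then $\phi[\rho_{(2)},\rho_{(1)}]\ge\max\{\frac12,(1+c/\sqrt n)\|T\rho\|\}$.*

Part (c) says that the normalized gap grows until capture. The actual maps only approximate $T$, so near-ties need another argument.

Put $\gamma=N^{-10}$ and $\eta=N^{-12}$. An index $i$ is a *contender* if $\rho_{(1)}-\rho_i<\gamma$. Given $\rho$ and $i\ne j$, define
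$$\ell(v)=v_i-v_j,\qquad r_b(\zeta)=\sigma(\rho^\top\zeta)-b^\top\sigma(\zeta),$$
$$v_b(\zeta)=\sigma(\zeta)r_b(\zeta)-\sigma(-\zeta)r_b(-\zeta),\qquad V(\zeta)=\ell(v_{T\rho}(\zeta)).$$
The quantity $V$ measures how changing the sign of one row affects the tie between $i$ and $j$. Layer $k$ is *regular* if:

- **(R1)** $\hat K_k$ is invertible, $\|\hat K_k^{-1}-K^{-1}\|\le\eta$, and $T_k-T$ is $\eta$-Lipschitz on $\mathbb R^n$.
- **(R2)** For every admissible $\rho$ and contenders $i\ne j$, some row satisfies $|V(\zeta^s)|\ge N^{-3}(1+\|\zeta^s\|^2)$.

**Lemma 2.** *There is a fixed power $k_0\ge N^3$ of $N$ such that the following hold with probability at least $1-2/m$. The training residual is at most $1/m$, each $\sigma(H_k)$ with $k<L$ has full column rank, no $\alpha^k$ vanishes, and all layers $k_0\le k<L$ are regular.*

**Lemma 3.** *A regular layer maps every unit $\rho$ to an admissible direction $\rho^+$. If $\|\rho-e_i\|\le r_0$, then $\|\rho^+-e_i\|\le\frac34\|\rho-e_i\|$. If $\rho$ is admissible and not captured, then:*

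*(a) a sole contender stays the sole contender, and the gap grows by a factor of at least $1+c/\sqrt n$;*

*(b) if there are several contenders, no new contender appears.*

Ties are broken by a symmetry. Let $S_1,\dots,S_{L-1}$ be diagonal sign matrices, with $S_0=S_L=I$. The substitution $W_k\mapsto S_kW_kS_{k-1}$ is orthogonal and preserves both $f$ and the initial law. It therefore commutes with gradient descent, and it replaces $H_k$ by $S_kH_k$.

We may thus multiply the rows of the *trained* features by fresh uniform signs without changing their law. Conditionally on everything except these signs, the maps $T_k$ are independent.

Call a block of $N$ consecutive layers *idle* if its layers are regular, its initial direction is admissible, and all $N+1$ directions have the same set of at least two contenders.

**Lemma 4.** *Conditionally on the signs in earlier layers, a block is idle with probability at most $1/2$.*

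Among regular layers, a block that is not idle eliminates a contender. Once one contender remains, Lemma 3 gives the theorem.

## 6 Related Work

**Networks with fixed gates** were studied by Fiat et al. [4] and by Lakshminarayanan and Singh [10], who observed that depth whitens their kernel. The architecture and conversion studied here are from [11]. We prove the training estimates that we need by the usual lazy-training argument [2], with a covering argument from [1, 11]. The decay of angles in deep ReLU networks is known [5, 6].

**Associative memories** built from a pseudo-inverse go back to [12, 9]. Those models iterate one fixed map and have spurious stable states. Modern Hopfield networks can have stable mixtures of patterns [17]. Attraction to training examples in trained autoencoders was found in [14] and analyzed locally in [7]. Theorem 1 is global and concerns a single forward pass.

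**Infinitely deep kernel classifiers** were classified in [15]. Some activations give the nearest-neighbor rule there, whereas ReLU gives a majority vote. Here a ReLU network of polynomial size implements the nearest-neighbor rule by a different mechanism.

**Proof techniques.** Lemma 4 adapts the two-trajectory argument used in [8] for escaping saddle points, with one sign change in place of injected noise. Theorem 3 uses a finite-dimensional form of Ramer's Gaussian change of variables [16].

## 7 Conclusions and Future Work

At large depth, the least-squares conversion of a GReLU network produces a memory that returns one stored example. Two questions remain open. We do not know whether the retrieved example must be near the test input for dense, low-dimensional data. We also do not know the least depth and width at which retrieval occurs.

# Appendix

The symbol $\varepsilon$ denotes any bound of the form $L^Cm^{-c}$. The constants $c,C$ do not depend on $C_*$. Taking $C_*$ large therefore makes $n$ large, makes $L_0$ exceed every power of $N$ that occurs, and gives $\varepsilon\le m^{-10/C_*}\le L^{-10}$.

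For two unit inputs with inner product $t$, define
$$\Gamma_1=\Sigma_1=J(t),\qquad \Gamma_{k+1}=J(\Gamma_k),\qquad q_k=1-\tfrac1\pi\arccos\Gamma_k,\qquad \Sigma_{k+1}=q_k\Sigma_k .$$
The same symbols denote the corresponding matrices on the training set.

Let $\mathbb P_k$ be the law of $\zeta=(g_i\xi_i)_i$, where $g_i=\mathbb 1[\chi_i>0]$, and $\chi\sim\mathcal N(0,\Gamma_k)$ and $\xi\sim\mathcal N(0,\Sigma_k)$ are independent. Write $K_k,\kappa_k$ for the quantities of Section 5 under $\mathbb P_k$.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

(a) By (4),
$$\mathbf 1^\top T\rho=\frac{\sum_i\pi J(\rho_i)}{n+\pi-1}=1+O(n^{-1/2}),$$
since $\pi J(t)=1+O(|t|)$. This also gives the lower bound on the norm. The vectors $T\rho$ and $\phi(\rho)$ have the same component orthogonal to $\mathbf 1$, so
$$\|T\rho\|^2\le\|\phi(\rho)\|^2+4/n. \tag{5}$$
The upper bound follows from $|\phi(t)|\le|t|$.

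(b) For unit vectors,
$$T\rho-T\rho'=P(\phi(\rho)-\phi(\rho')),\qquad P=I-\frac{\mathbf 1\mathbf 1^\top}{n+\pi-1},\qquad\|P\|\le1. \tag{6}$$
Also $Te_i=e_i$. If $r=\|\rho-e_i\|$, then $1-\rho_i=r^2/2$, and $|\phi(\rho_j)|\le(\lambda+Cr)|\rho_j|$ for $j\ne i$. Hence $\|T\rho-e_i\|\le(\lambda+Cr)r$. Choose $r_0$ accordingly.

(c) Sort $\rho$ in decreasing order. Admissibility gives $\rho_1>0$ and $\rho_2\ge-\rho_1/(n-1)$. Let $s=\phi[\max(\rho_2,0),\rho_1]$, so that $s\ge\phi[0,\rho_1]\ge\lambda$.

Since $\phi''\ge1/(\pi-1)$, a chord slope increases in each endpoint at rate at least $1/5$. Thus $0\le\phi[0,\rho_j]\le s-|\rho_j|/5$ for $j\ge2$, and
$$\|\phi(\rho)\|^2\le s^2-\frac s5\sum_{j\ge2}|\rho_j|^3\le s^2-\frac{s(1-\rho_1^2)^{3/2}}{5\sqrt n}\le s^2-\frac c{\sqrt n}.$$
The last step uses $1-\rho_1^2\ge r_0^2/2$.

If $\rho_2\ge0$, then $\phi[\rho_2,\rho_1]=s$. Otherwise it is an average of $\phi[\rho_2,0]\ge0$ and $s$, with weight at least $1-1/n$ on $s$. Now apply (5). ∎

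### A.2 Proof of Lemma 2

Work on the event of Lemmas 8 and 9. The residual bound is part of Lemma 8.

*Rank.* The law $\mathbb P_k$ is symmetric and $\sigma(\zeta)=(\zeta+|\zeta|)/2$. By Lemma 7,
$$K_k\succeq\tfrac14\mathbb E\zeta\zeta^\top=\tfrac18\Sigma_{k+1}\succeq I/(8n).$$
By Lemma 9(a), $\hat K_k$ is invertible. So is $H_0^\top H_0$, which is within $\varepsilon$ of $\Sigma_1$.

*Nonvanishing.* Unit vectors $u,v,v'$ in any inner product space satisfy
$$\tfrac12(\langle u,v\rangle+\langle u,v'\rangle)\ge-\sqrt{(1+\langle v,v'\rangle)/2}. \tag{7}$$
Hence $J(x^\top x_i)\ge c$ for $i=1$ or $i=2$, which gives $\alpha^1\ne0$.

For a unit $\alpha$, choose $i$ with $|\alpha_i|\ge n^{-1/2}$ and any $j\ne i$. Under $\mathbb P_k$, we have $g_i=g_j=1$ with probability at least $1/4$. Given such gates, $\alpha^\top\zeta$ is Gaussian with standard deviation at least $1/n$. By (7), its correlation with $\xi_i$ or $\xi_j$ is at least $-1+c$. Thus $\|\kappa_k(\alpha)\|\ge c/n$, and Lemma 9(a) gives $T_k\alpha\ne0$.

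*Condition (R1).* We have $K\succeq cI$, and $\kappa$ is $n$-Lipschitz. So (R1) follows from Lemma 9(b) once $k$ exceeds a fixed power of $N$.

*Condition (R2).* Let $\rho$ be admissible with largest entry $a$. All its entries lie in $[-(n-1)a,a]$. Summing $(a-\rho_l)(\rho_l+(n-1)a)\ge0$ over $l$ gives $a\ge1/n$. Also $\phi(t)\ge\lambda t$, so $\nu\le1/n$ in (4).

With $b=T\rho$,
$$2V=(|\zeta_i|-|\zeta_j|)(\rho-b)^\top\zeta+\ell(\zeta)\big(|\rho^\top\zeta|-b^\top|\zeta|\big).$$
For standard Gaussian $\zeta$ and unit $u$,
$$\mathbb E\,\ell(\zeta)^2|u^\top\zeta|=\sqrt{2/\pi}\,(2+\ell(u)^2),\qquad \mathbb E\,\ell(\zeta)(|\zeta_i|-|\zeta_j|)\zeta=\sqrt{2/\pi}\,(e_i+e_j).$$
Using $1-\mathbf 1^\top b=(\pi-1)\nu$, we obtain under the limit law, for contenders $i,j$,
$$\begin{aligned}4\sqrt{\pi/2}\;\mathbb E[V\ell(\zeta)]&=\sum_{l\in\{i,j\}}(\rho_l-2\phi(\rho_l))+\ell(\rho)^2+2(\pi-3)\nu\\&\le-\frac{2/n-2\gamma}{\pi-1}+\gamma^2+\frac{2(\pi-3)}n\le-\frac{0.6}n .\end{aligned}$$
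For $k\ge k_0$, Lemma 9(c) now shows that the rows have average $|V|$ at least $c/N$. Their average of $1+\|\zeta^s\|^2$ is at most $n$. Hence some row satisfies (R2). ∎

### A.3 Proof of Lemma 3

By (R1), $\|T_k\rho-T\rho\|\le\eta$, so Lemma 1(a) gives admissibility. We use the inequality
$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le\frac{\|b-b'\|}{\sqrt{\|b\|\|b'\|}}. \tag{8}$$
Full column rank gives $T_ke_i=e_i$. For captured $\rho$, (R1) and Lemma 1(b) give $\|T_k\rho-e_i\|\le(0.74+\eta)\|\rho-e_i\|$. Then (8) gives the factor $3/4$.

For the remaining claims, sort $\rho$. If $\rho_1-\rho_l\ge\gamma$, then
$$\rho_1^+-\rho_l^+\ge\frac{\phi(\rho_1)-\phi(\rho_l)-2\eta}{\|T\rho\|+\eta}.$$
In case (a), $\phi(\rho_1)-\phi(\rho_l)\ge\phi[\rho_2,\rho_1]\operatorname{gap}(\rho)$. In case (b), $0<\rho_1\le0.8$, and $\phi''$ is bounded near this range. So $\phi(\rho_1)-\phi(\rho_l)\ge\gamma(\phi[\rho_2,\rho_1]-C\gamma)$. Both claims follow from Lemma 1(a,c), because $\eta/\gamma=N^{-2}$. ∎

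### A.4 Proof of Lemma 4

The conditioning fixes the initial direction $\rho$. We may assume that it is admissible, with contenders $i\ne j$. In the first layer of the block, choose the first row $s$ satisfying the inequality in (R2). If there is none, the block is not idle.

Since $|V|$ is even, this choice does not depend on the signs. Changing the sign of row $s$ therefore pairs up the sign configurations. We show that the two members of a pair cannot both be idle. Suppose that they are.

*The first layer.* Let $b,b'$ be the two unnormalized images of $\rho$. Subtracting the normal equations gives
$$b-b'=\tfrac1m(\hat K')^{-1}v_b(\zeta^s),$$
where $\hat K'$ belongs to the second configuration. Let $\tau=(1+\|\zeta^s\|^2)/m$. We have $\ell(K^{-1}v)=\frac{4\pi}{\pi-1}\ell(v)$ and $\|b-T\rho\|\le\eta$. So regularity gives
$$\|b-b'\|\le C\tau,\qquad|\ell(b-b')|\ge cN^{-3}\tau .$$
The difference of the new directions is
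$$\frac{b-b'}{\|b\|}+\frac{\|b'\|-\|b\|}{\|b\|}\cdot\frac{b'}{\|b'\|}, \tag{9}$$
and $|\ell(b'/\|b'\|)|\le\gamma$ because $i,j$ remain contenders. This difference $\Delta$ therefore satisfies
$$|\ell(\Delta)|\ge2N^{-4}\|\Delta\|,\qquad|\ell(\Delta)|\ge m^{-2}.$$

*Later layers.* Both trajectories now pass through the same maps. Let $\rho,\rho'$ be their current directions and $\Delta=\rho-\rho'$. Idleness gives $|\ell(\Delta)|\le2\gamma$. Assume inductively that $|\ell(\Delta)|\ge N^{-4}\|\Delta\|$, so that $\|\Delta\|\le2N^{-6}$.

Put $A=\phi'(\rho_{(1)})$. All slopes $\phi[\rho_l,\rho_l']$ lie in $[0,A+CN^{-6}]$, and those for $l=i,j$ equal $A+O(N^{-6})$. By (6), (R1) and $\ell\circ P=\ell$, the images $b,b'$ satisfy
$$\|b-b'\|\le(A+CN^{-6})\|\Delta\|,\qquad\ell(b-b')=A\ell(\Delta)+O(N^{-6})\|\Delta\| .$$
Let $\Lambda=A/\|b\|$. Lemma 1(c) gives $\Lambda\ge1+c/\sqrt n$. By (8), (9) and Lemma 1(a), the next difference satisfies
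$$\|\Delta^+\|\le\Lambda(1+C\sqrt nN^{-6})\|\Delta\|,\qquad|\ell(\Delta^+)|\ge\Lambda\big(|\ell(\Delta)|-CN^{-6}\|\Delta\|\big).$$
Over the whole block, $|\ell(\Delta)|/\|\Delta\|$ falls by at most $C\sqrt nN^{-5}\le N^{-4}$. This closes the induction.

Each layer thus multiplies $|\ell(\Delta)|$ by at least $\Lambda(1-CN^{-2})\ge1+c/\sqrt n$. At the end of the block, $|\ell(\Delta)|\ge m^{c\sqrt n-2}>2\gamma$, a contradiction. ∎

### A.5 Proof of Theorem 1

Consider $20N$ consecutive blocks starting at layer $k_0+1$. By Lemma 4 and a binomial tail bound, at least $n$ of them are not idle, except with probability $e^{-N}\le1/m$. Intersect this event with that of Lemma 2.

While several contenders remain, Lemma 3(b) shows that each block that is not idle removes one. So a sole contender appears within these blocks. Unless the direction is already captured, Lemma 3(a) forces capture within $C\sqrt n\log(2/\gamma)\le N$ further layers. This happens before layer $L_0$, and the contraction in Lemma 3 gives the stated rate.

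The output bound follows from $\tilde f(x)=\sum_j\alpha_j^Lf(x_j)$. Full column rank gives agreement on the training set. ∎

## B Proofs for Section 4

Let $T_k^0=K_k^{-1}\kappa_k$ be the population map for orthonormal inputs. Write $u(\alpha)=|\mathbf 1^\top\alpha|$ and $\operatorname{osc}(\alpha)=\alpha_{(1)}-\alpha_{(n)}$.

**Lemma 5.** *The map $T_k^0$ preserves the order of coordinates. For each $\alpha$ there is $s\in[c,C]$ such that*
$$\operatorname{gap}(T_k^0\alpha)=s\operatorname{gap}(\alpha),\qquad\operatorname{osc}(T_k^0\alpha)\le(s+C/k)\operatorname{osc}(\alpha),$$
$$u(T_k^0\alpha)\le C(k^{-1}+n^{-1/2})u(\alpha)+C\sqrt n\operatorname{osc}(\alpha).$$
*If $\|\alpha\|=1$ and $k\ge n$, then $s=\phi[\alpha_{(2)},\alpha_{(1)}]+O(n/k)$.*

*Proof.* The off-diagonal entries of $\Sigma_k$ have a common value $r\le\min(1/\pi,Ck^{-2})$. Hence $K_k=aI+a'\mathbf 1\mathbf 1^\top$, where $a'=q_kJ(r)/4$ and $a=1/4-a'$ both lie in $[c,C]$.

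Sort $\alpha$. Given the gates, let $p_i$ be the correlation of $\alpha^\top\zeta$ with $\xi_i$, taken as zero if $\alpha^\top\zeta$ vanishes. Among open gates, the $p_i$ are ordered like the $\alpha_i$. For $i<j$,
$$\kappa_k(\alpha)_i-\kappa_k(\alpha)_j=(\alpha_i-\alpha_j)\Big(\frac{1-r}2\mathbb E\big[g_ig_jJ[p_j,p_i]\big]+\vartheta_{ij}\Big),\qquad0\le\vartheta_{ij}\le C/k. \tag{10}$$
The first term is the Gaussian formula for patterns with $g_i=g_j=1$. Patterns with $g_i\ne g_j$ have probability at most $C/k$. Pair them by exchanging $i$ and $j$, and let $Y=\sum_{l\ne i,j}\alpha_l\zeta_l$. Each pair contributes its pattern probability times
$$\mathbb E_\xi\,\sigma(\xi_i)\big[\sigma(\alpha_i\xi_i+Y)-\sigma(\alpha_j\xi_i+Y)\big]\in[0,\alpha_i-\alpha_j].$$

Dividing (10) by $a$ gives the coordinate differences of $T_k^0\alpha$, so order is preserved. Let $s$ be the multiplier for the pair $(1,2)$. By (7), $(p_1+p_2)/2\ge-0.82$, so $s\ge c$.

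When $g_1=g_2=g_n=1$, convexity gives $J[p_n,p_1]\le J[p_2,p_1]$. These three gates disagree with probability at most $C/k$, which proves the bound on oscillation.

Next,
$$u(T_k^0\alpha)=\frac{\mathbf 1^\top\kappa_k(\alpha)}{a+na'}\le C\big(\mathbb E(\alpha^\top\zeta)^2\big)^{1/2}\le C\big(\|\alpha\|+\sqrt r\,u(\alpha)\big),$$
and $\|\alpha\|\le u(\alpha)/\sqrt n+\sqrt n\operatorname{osc}(\alpha)$.

Finally, all gates agree except with probability $Cn/k$. When all are open and $\|\alpha\|=1$, we have $p_i=\alpha_i+O(nr)$. Since $J'$ is $\frac12$-Hölder and $4a=1-1/\pi+O(1/k)$, the last claim follows. ∎

**Lemma 6.** *Suppose $\delta\le2/L_0$. On the event of Lemma 9, for all $k\le2k_0$ and all $\alpha$,*
$$\|T_k\alpha-T_k^0\alpha\|_\infty\le Ck\bar\delta\,u(\alpha)+N^C\big[(\delta^2+\varepsilon)u(\alpha)+(\delta+\varepsilon)\operatorname{osc}(\alpha)\big].$$

*Proof.* Replacing $T_k$ by $K_k^{-1}\kappa_k$ costs $\varepsilon\|\alpha\|$. Write the input Gram matrix as $I+E$, and interpolate along $I+tE$, $t\in[0,1]$.

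The entries of $\Gamma_k$ and $\Sigma_k$ are power series in $tE_{ij}$ with nonnegative coefficients summing to one. Their first two derivatives are thus bounded near zero, and both matrices stay above $ck^{-2}I$.

Differentiate the Gaussian densities of $\chi$ and $\xi$ in $t$. This shows that the second derivative of $K_k^{-1}\kappa_k(\alpha)$ is at most $N^C\delta^2\|\alpha\|$, and that its first derivative is $N^C\delta$-Lipschitz in $\alpha$. It remains to bound the first derivative
$$K_k^{-1}\big(\dot\kappa_k(\alpha)-\dot K_kT_k^0\alpha\big) \tag{11}$$
by $Ck\bar\delta\,n|\bar\alpha|$ at $t=0$ and $\alpha=\bar\alpha\mathbf 1$.

We claim that $|\partial\kappa_k(\alpha)_l/\partial E_{ij}|\le Ck|\bar\alpha|$. Given the gates, put $a=\bar\alpha g$ and $\varsigma^2=a^\top\Sigma_ka$. The conditional value of $\kappa_k(\alpha)_l$ is
$$G(g)=\tfrac12g_l\,\varsigma J\big((\Sigma_ka)_l/\varsigma\big),$$
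or zero if $a=0$. The function $\varsigma J(v/\varsigma)$ has bounded partial derivatives, and $\varsigma\ge c\|a\|$. So the derivative of $G$ in $(\Sigma_k)_{ij}$ is $O(|\bar\alpha|)$.

For the gates, Plackett's identity [13] states that
$$\frac{\partial\,\mathbb EG(g)}{\partial\Gamma_{ij}}=\frac{\mathbb E[\nabla_i\nabla_jG\mid\chi_i=\chi_j=0]}{2\pi\sqrt{1-\Gamma_{ij}^2}},$$
where $\nabla_i$ is the difference in gate $i$. One of $i,j$ differs from $l$, and changing that gate changes $G$ by at most $|\bar\alpha|$. The denominator is at least $c/k$. This proves the claim.

By symmetry, the derivative in $E_{ij}$ takes one value $c_1$ if $l\in\{i,j\}$ and another value $c_2$ otherwise. Hence
$$\dot\kappa_k(\alpha)=(c_1-c_2)E\mathbf 1+\tfrac12c_2(\mathbf 1^\top E\mathbf 1)\mathbf 1 .$$
Also $\dot K_k=O(k)E$, and $T_k^0\alpha=O(|\bar\alpha|)\mathbf 1$ by Lemma 5. At $t=0$, the matrix $K_k^{-1}$ has bounded norm on $\ell_\infty$ and maps $\mathbf 1$ to $O(1/n)\mathbf 1$. Since $\|E\mathbf 1\|_\infty=n\bar\delta$, the bound on (11) follows. ∎

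### B.1 Proof of Theorem 2

Let $x_1$ be the nearest neighbor, and work on the event in the proof of Theorem 1. Condition (3) and $\mu\le2\omega$ give
$$\bar\delta\le\mu/C_*,\qquad\delta(\delta+\omega)+\varepsilon\le\mu/L_0,\qquad\delta\le2/L_0. \tag{12}$$
Let $d_k=\alpha_1^k-\max_{j\ne1}\alpha_j^k$, $o_k=\operatorname{osc}(\alpha^k)$ and $u_k=u(\alpha^k)$.

*The first layer.* Entrywise, $H_0^\top H_0=4K+E/2+O(\delta^2+\varepsilon)$ and $H_0^\top\sigma(Ux)=J(t)+O(\varepsilon)$. The vector $(4K)^{-1}J(t)$ equals $\phi(t)$ plus a constant vector, and its sum lies in $[0,\pi]$. Expanding the inverse shows that its $\ell_\infty$ distance from $\alpha^1$ is at most
$$C\bar\delta+N^C(\delta^2+\delta\omega+\varepsilon).$$
Since $\|t\|^2\le1+n\delta\le2$, we have $t_{(2)}\ge-1/2$. Thus (12) gives $d_1\ge c\mu$, $o_1\le C\omega$ and $u_1\le C$.

*Layers up to $k_0$.* Let $\mathrm{err}_k=\|T_k\alpha^k-T_k^0\alpha^k\|_\infty$, and let $4c_0$ be the lower bound on $s$ in Lemma 5. We prove by induction that $d_k>0$ and $\mathrm{err}_k\le c_0d_k/k$. If these hold at $l$, Lemma 5 gives
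$$d_{l+1}\ge(s-2c_0/l)d_l,\qquad o_{l+1}\le(s+C/l)o_l,\qquad u_{l+1}\le C(l^{-1}+n^{-1/2})u_l+Cno_l .$$
So if they hold for all $l<k$, where $k\le k_0+1$, then $d_k>0$ and
$$\frac{o_k}{d_k}\le\frac{Ck^C\omega}\mu,\qquad\frac{u_k}{d_k}\le\frac{C2^{-k}+N^C\omega}\mu .$$
Lemma 6 and (12) then give $\mathrm{err}_k/d_k\le Ck2^{-k}/C_*+N^C/L_0\le c_0/k$. This completes the induction.

*Capture.* Since $2^{-k_0}\le\omega$, the direction $\rho^{k_0+1}$ has gap at least $N^{-C}\mu/\omega\ge1/m$, with index $1$ leading. It is admissible by Lemma 3.

For unit vectors and $k\le2k_0$, the error in Lemma 6 is at most $N^C(\delta+\varepsilon)$. By (12), this is at most $1/N$ times the above gap. The last claim of Lemma 5, Lemma 1(c) and (R1) now show that index $1$ stays in the lead, and that the gap grows by a factor of at least $1+c/\sqrt n$ per layer until capture. This takes at most $C\sqrt n\log m\le N$ layers. Hence $i(x)=1$. ∎

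### B.2 Proof of Theorem 3

Use the coordinates $w$, residual $r$ and Jacobian $\mathcal J$ of Lemma 8. Let $\theta=\Pi w$ consist of the first $L_0$ layers. Fix all other initial randomness. Let $\Phi(\theta)$ be the trained value of $\theta$, and let $G$ be the set of $\theta$ for which the event of Lemma 8 holds. Put $\beta=N^3\sqrt{L_0/L}$.

Consider a start within $L^{-1/2}$ of $G$. The derivative of gradient step $t$ is $I-A_t$, where
$$A_t=\tfrac12\mathcal J^\top\mathcal J+\frac1{2L}\sum_ar_a\nabla^2f_a$$
is symmetric and $a$ ranges over the $nd_y$ training outputs. Lemma 8 gives
$$\|I-A_t\|\le1+\varepsilon,\qquad\|A_t\Pi\|_F\le\beta,\qquad|\operatorname{tr}\Pi A_t\Pi|\le\beta^2 .$$
The last bound uses the vanishing diagonal blocks of the Hessians. Grouping terms by their first and last factors,
$$\prod_t(I-A_t)=I-\sum_tA_t+\sum_{s<t}A_tM_{t,s}A_s,\qquad\|M_{t,s}\|\le2 .$$
Thus $X=\nabla\Phi-I$ satisfies $\|X\|_F\le CN\beta<1/2$ and $|\operatorname{tr}X|\le CN^2\beta^2$. Hence $|\log\det\nabla\Phi|\le CN^2\beta^2$.

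Summing the steps gives $\|\Phi(\theta)-\theta\|\le C\beta/\sqrt L$. Two points of $G$ with the same image are therefore within $L^{-1/2}$ of each other. Since $\|X\|<1/2$ on the segment between them, they coincide. So $\Phi$ is injective on $G$.

Multilinearity gives $\theta^\top\nabla_\theta f_a=L_0f_a$. Each step therefore changes $\|\theta\|^2$ by at most $(L_0/L)|r^\top f|$ plus its own squared length, which totals at most $\beta^2$.

Let $\mathsf g$ be standard Gaussian measure. For measurable $S$, change of variables gives
$$\mathsf g(S)\ge\int_{G\cap\Phi^{-1}S}e^{(\|\theta\|^2-\|\Phi\theta\|^2)/2}\det\nabla\Phi\,d\mathsf g\ge e^{-CN^2\beta^2}\,\mathsf g(G\cap\Phi^{-1}S).$$
Averaging over the fixed randomness bounds the total variation distance by $CN^8L_0/L+1/m\le L^{-1/2}$. By (1), $i(x)$ is a function of the listed matrices. ∎

### B.3 Proof of Corollary 4

Subgaussian tail bounds give, with probability $1-o(1)$,
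$$\delta,\omega\le2d^{-1/2}\log n,\qquad\bar\delta\le C(nd)^{-1/2}\log^{3/2}n .$$
Given $x$ and the classes, the numbers $\sqrt d\,t_i$ are independent translates of a rescaled spherical coordinate. Its hazard rate is $O(\sqrt{\log n})$ up to level $C\sqrt{\log n}$, and with probability $1-o(1)$ no sample exceeds that level.

Condition on the maximizing index and on the other values. This shows that $\mu\ge n^{-1/4}d^{-1/2}$ with probability $1-o(1)$. So (3) holds, and Theorem 2 applies.

If $s=d^{-1/2}\log n$, the nearest neighbor has the correct class with probability $1-o(1)$. Its label is flipped with probability $p$.

By Lemma 8, training changes $f(x)$ by at most $1/L$. Given everything except $B$, the initial value of $f(x)$ is a centered Gaussian, whose variance is $1+o(1)$ with high probability. This gives the limit $1/2$. ∎

## C Auxiliary Lemmas

**Lemma 7.** *For unit inputs with inner product at most $\delta_0$,*
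$$c/k\le\arccos\Gamma_k\le C/k,\qquad0\le\Sigma_k\le\min(J(\delta_0),Ck^{-2}).$$
*On the training set, $\Sigma_k\succeq I/n$.*

*Proof.* The angles $\theta_k=\arccos\Gamma_k$ decrease to zero, since $J(t)>t$ for $t<1$. Taylor expansion gives $\theta_{k+1}^{-1}=\theta_k^{-1}+\frac1{3\pi}+O(\theta_k)$. So $k\theta_k\to3\pi$, uniformly because $J$ is monotone. Eventually $q_k\le1-2/k$, which proves the scalar bounds.

The Taylor coefficients of $J$ are nonnegative, and the one of even order $p\ge2$ is at least $cp^{-3}$. Choose an even $p\le C\log n$ with $n\delta_0^p\le1/2$. The entrywise $p$-th power of the input Gram matrix is then at least $I/2$, so $\Sigma_1\succeq I/n$. Each matrix $q_k$ is positive semidefinite with unit diagonal, so the Schur product theorem preserves this bound. ∎

Write $w=\sqrt{m/2}\,(W_1,\dots,W_L)$, so that the initial value $w^0$ is standard Gaussian. Let $r$ be the vector of training residuals and $\mathcal J=L^{-1/2}\nabla_wr$. A gradient step is $w\mapsto w-\mathcal J^\top r/(2\sqrt L)$.

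**Lemma 8.** *With probability at least $1-1/m$, the following hold for inputs among $x_1,\dots,x_n,x$.*

*(a) At $w^0$, the Gram matrices of $z_{k-1}$ and $h_{k-1}$ are within $\varepsilon$ of $\Gamma_k$ and $\Sigma_k$. The Gram matrix of the output gradients in any one layer is within $\varepsilon$ of $\Sigma_{L+1}\otimes I_{d_y}$. Also $\|r\|\le N$.*

*(b) On the ball $\|w-w^0\|\le1$, features and output gradients change by at most $\varepsilon$. Each layer-by-layer block of an output Hessian has Frobenius norm at most $C$ and operator norm at most $\varepsilon$. The diagonal blocks vanish.*

*(c) Started within $L^{-1/2}$ of $w^0$, gradient descent stays in this ball, and $\|r^t\|\le2N(3/4)^t$. If $x^\top x_i\le\delta_0$ for all $i$, it changes $f(x)$ by at most $1/L$.*

*Proof.* (a) Reveal the layers in order. Each of $\langle z_k,z_k'\rangle$, $\frac2m\operatorname{tr}D_kD_k'$ and $\langle h_k,h_k'\rangle$ is conditionally an average of $m$ independent subexponential variables. While norms stay bounded, Bernstein's inequality puts it within $m^{-1/3}$ of its conditional mean, except with probability $2e^{-cm^{1/3}}$. Hence all feature norms are $1+O(\varepsilon)$.

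Errors in the cosines of the $z_k$ add up, because $J$ is $1$-Lipschitz. Since $\arccos$ is $\frac12$-Hölder, $\frac2m\operatorname{tr}D_kD_k'=q_k+O(\varepsilon)$. Each layer therefore multiplies $\langle h,h'\rangle$ by $q_k\le1$, up to an additive $\varepsilon$.

Given the gates, the same argument applies to $b_k=(B_aD_LW_L\cdots W_{k+1}D_k)^\top$, where $B_a$ is a row of $B$. It gives $\frac2m\langle b_k,b_k'\rangle=q_k\cdots q_L+O(\varepsilon)$ for equal rows of $B$, and $O(\varepsilon)$ for different rows. The gradient in layer $k$ is $\sqrt{2/m}\,b_kh_{k-1}^\top$, which proves the second claim. All initial outputs are $O(\sqrt{\log m})$, so $\|r\|\le N$.

(b) Let $Z=D_kW_k\cdots W_{l+1}D_l$, and condition on the gates. For a fixed vector, each layer multiplies the squared norm by $2/m$ times a chi-square variable with $\operatorname{tr}D$ degrees of freedom. This factor is at most $1+3/L$, except with probability $e^{-cm/L^2}$.

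Split the coordinates into $CL^2$ groups, and take a $\frac12$-net of the unit sphere of each. A union bound shows that $Z$ has norm at most $C$ on every group. Hence $\|Z\|\le CL$ and $\|Z\|_F\le C\sqrt m$.

Within the ball, expanding the product shows that $Z$ changes in operator norm by at most $CL\sum_{j\ge1}(CL^2/\sqrt m)^j\le\varepsilon$. This controls the features and gradients.

For $k>l$, a Hessian block is the bilinear form $(X,Y)\mapsto\frac2mb_k^\top XZYh_{l-1}$, where $Z$ is the product between the two layers. The bounds follow from $\|b_k\|\le C\sqrt m$. Diagonal blocks vanish by multilinearity.

(c) Let $\bar{\mathcal J}$ be the average Jacobian along a step, so that $r^{t+1}=(I-\frac12\bar{\mathcal J}\mathcal J^\top)r^t$. Inside the ball, (a), (b) and Lemma 7 give $\|\bar{\mathcal J}\mathcal J^\top-I\|\le CnL^{-2}+\varepsilon$.

The residual starts at most $2N$ and contracts by $3/4$ per step. The total movement is at most $8N/\sqrt L$, so by induction the iterates stay in the ball. The same estimate for the gradients at $x$ bounds the change in $f(x)$ by $8N(CnL^{-2}+\varepsilon)\le1/L$. ∎

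**Lemma 9.** *With probability at least $1-2/m$, Lemma 8 holds and so do the following, for all $1\le k<L$, with $R_k=n^Ck^{-c}+\varepsilon$.*

*(a) $\|\hat\kappa_k(\alpha)-\kappa_k(\alpha)\|\le\varepsilon\|\alpha\|$ for all $\alpha$.*

*(b) $\hat\kappa_k-\kappa$ is $R_k$-Lipschitz.*

*(c) For all unit $\rho$ and $i\ne j$, with the expectation taken under the limit law,*
$$\frac1m\sum_s|V(\zeta^s)|\ge\frac{|\mathbb E\,V(\zeta)\ell(\zeta)|}{2\log m}-R_k .$$

*Proof.* Condition on the earlier layers at initialization. The rows are then independent and have the form defining $\mathbb P_k$, with empirical Gram matrices in place of $\Gamma_k,\Sigma_k$. Represent their Gaussian vectors by matrix square roots applied to standard Gaussians. We construct two comparison samples.

- Replacing the Gram matrices by $\Gamma_k,\Sigma_k$ gives an independent sample from $\mathbb P_k$.
- Replacing the feature covariance by $I$, and every gate in a row by its first gate, gives an independent sample from the limit law.

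We have $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$, and two Gaussians at angle $\theta$ differ in sign with probability $\theta/\pi$. By Lemmas 7 and 8 and Bernstein's inequality, the root mean square distance from the actual rows is at most $\varepsilon$ for the first sample and $R=n^Ck^{-c}+\varepsilon$ for the second. Training adds at most $\varepsilon$.

We use the Vapnik–Chervonenkis inequality in the following form. For a fixed function $|p|\le M$ and a class of sets $S$ of VC dimension $v$, with probability $1-m^{-10}$, all sample means of $p\mathbb 1_S$ are within $CM\sqrt{v\log m/m}$ of their expectations.

Apply it to both comparison samples, with $S$ a halfspace or slab. Take $p=\mathbb 1[\zeta\ne0]$, or a product of at most four factors $\sigma(\pm\zeta_i)$. Truncate at $\|\zeta\|_\infty\le\log m$. This changes expectations by at most $\varepsilon$, and it affects no sample point except with probability $m^{-10}$. All these sample means are therefore accurate to $\varepsilon$.

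The integrands of $\kappa(\alpha)$ and of $V\ell(\zeta)$ are combinations of $O(n)$ such functions with bounded coefficients. For unit $\alpha$, both $\sigma(\zeta)\sigma(\alpha^\top\zeta)$ and $V(\zeta)$ change by at most $C(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|$ when $\zeta$ is replaced by $\zeta'$. Cauchy–Schwarz now gives (a). It also gives (c), since $|\ell(\zeta)|\le2\log m$ on the comparison sample.

For (b), increments of $\kappa$ are integrals along segments of
$$M(\alpha)=\mathbb E\,\sigma(\zeta)\zeta^\top\mathbb 1[\alpha^\top\zeta>0],$$
and likewise for empirical laws. So it suffices to compare $M$ uniformly in $\alpha$.

A nonzero comparison row changes sides of a hyperplane only if it moves by more than $R^{2/3}$ or lies within $R^{2/3}$ of the hyperplane. By Markov's inequality and the slab estimate, such rows form a fraction at most $CR^{2/3}+\varepsilon$. Cauchy–Schwarz and the fourth-moment estimates bound the difference in $M$ by $n^C(R+R^{1/3})+\varepsilon$. Adjusting the constants in $R_k$ proves (b). ∎
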